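# Global Consistency of the Gaussian Quasi-Maximum Likelihood Estimate for Independent Vector Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Quasi-Maximum Likelihood Estimate (QMLE) for Independent Vector Analysis (IVA) maximizes a likelihood built from guessed source covariances. Asymptotically, its stationarity equations have a separating root even when the guess is wrong. We ask for which guesses the *maximizer* is such a root for generic true covariances, and give a complete answer for stationary sources. Apart from the usual identifiability requirement on the guess, there are exactly two cases: a single dataset, and a pair of datasets in which the presumed inverse spectra differ between sources, up to scale, only in their cross-dataset entries. For every other identifiable guess, in particular with three or more datasets, the QMLE is inconsistent on a nonempty open set of true spectra. If each presumed source links all the datasets, the failure can be total: in every dataset, two outputs have limiting Interference-to-Source Ratios (ISRs) arbitrarily close to 0 dB. We also solve an example in closed form, in which no separating root is even a local maximum.

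## I. Introduction

Blind source separation aims to recover unobserved signals from their mixtures. Independent Component Analysis (ICA) does so for one dataset of mutually independent sources. IVA [1]–[3] treats $M$ datasets jointly, and exploits the dependence between corresponding sources in different datasets.

For Gaussian sources with known covariances, the likelihood equations of IVA form the extended "Sequentially Drilled" Joint Congruence (SeDJoCo) transformation [4]. The single-dataset version appears in the work of Pham and Garat [5] and of Dégerine and Zaïdi [6]. These equations have many roots, and the maximum likelihood principle selects among them by the value of the likelihood.

When the covariances are unknown, one may substitute guessed ones, which yields the QMLE. For ICA, Weiss *et al.* [7] gave conditions for its consistency when the SeDJoCo solution is asymptotically unique. For IVA, Weiss, Cheema, Haardt and Yeredor [8] showed that the limiting equations have a separating root for arbitrary true covariances, provided that certain scale equations are solvable. They derived the ISRs near this root, and confirmed them in simulations initialized at the true demixing matrices.

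Under misspecification, however, a likelihood maximizer approaches the maximizers of the limiting criterion [9], and a separating root need not be one of them. We therefore ask which guesses make the maximizer separate the sources for generic true covariances. To our knowledge this has not been studied. The conditions in [3] concern identifiability of the true model, and the analysis in [8] is local. Our main contributions are the following.

- **Two universal cases.** For ICA, and for what we call a flat pair of datasets, a separating maximizer always exists. Its permutation solves a linear assignment problem, and generically every maximizer separates.
- **No other universal case.** Every other identifiable guess fails on a nonempty open set of true spectra. This is the main result.
- **Severity of the failure.** When each presumed source links all the datasets, two outputs in every dataset can be arbitrarily close to equal-power mixtures of two sources.

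The ICA case is elementary and is included to complete the classification. Its argument is related to the use of doubly stochastic matrices for the "one-bit matching" problem [10].

Section II formulates the problem, Section III presents the classification, and Section IV solves an example. Section V concludes, and the longer proofs appear in the appendices.

### A. Notations and Preliminaries

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_m$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Logarithms of vectors are entrywise. For scalar functions satisfying $h(-\omega)=\overline{h(\omega)}$, we use the real inner product $\langle p,h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}p\bar h\,d\omega$.

Let $\mathcal V$ be the real space of continuous, $2\pi$-periodic, $M\times M$ Hermitian matrix functions with $C(-\omega)=C(\omega)^{\rm T}$, under the supremum norm. Entries are denoted by $C^{mn}$. The everywhere Positive Definite (PD) functions form an open convex cone $\mathcal C\subset\mathcal V$.

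By the singular value decomposition, every real $K\times K$ matrix satisfies
$$\log|\det H|-\tfrac12\|H\|^2\le -K/2, \tag{1}$$
with equality exactly when $H$ is orthogonal.

## II. Problem Formulation and the Separating Roots

### A. Gaussian IVA and the Limiting Quasi-Likelihood

We observe $X^{(m)}=A^{(m)}S^{(m)}\in\mathbb R^{K\times T}$, $m=1,\dots,M$, where $K\ge2$ and each $A^{(m)}$ is invertible. The $j$-th rows of $S^{(1)},\dots,S^{(M)}$ form the $j$-th Source Component Vector (SCV). The SCVs are independent, zero-mean and stationary, with spectra $(C_1,\dots,C_K)\in\mathcal C^K$. We call this tuple the *true model*.

The *presumed model* is a tuple $(P_1,\dots,P_K)\in\mathcal C^K$ of inverse spectra. Let $P_{k[T]}^{(m,n)}$ be the $T\times T$ blocks of the inverse of the $k$-th presumed covariance matrix. With the target-matrices $\widehat Q_k^{(m,n)}=\frac1TX^{(m)}P_{k[T]}^{(m,n)}X^{(n)\rm T}$, the QMLE maximizes
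$$\sum_m\log|\det B^{(m)}|-\frac12\sum_{k,m,n}e_k^{\rm T}B^{(m)}\widehat Q_k^{(m,n)}B^{(n)\rm T}e_k. \tag{2}$$
The stationarity equations of (2) are the extended SeDJoCo equations [4].

Define the real symmetric $M\times M$ matrix $\Phi_k(C)$ by
$$[\Phi_k(C)]_{mn}=\langle P_k^{mn},C^{mn}\rangle .$$
It is linear in $C$, and is PD for $C\in\mathcal C$ by the Schur product theorem. As in [8, Lemma 1], we consider sources for which, in probability,
$$\tfrac1TS^{(m)}P_{k[T]}^{(m,n)}S^{(n)\rm T}\to{\rm Diag}\big([\Phi_k(C_1)]_{mn},\dots,[\Phi_k(C_K)]_{mn}\big).$$
Gaussian sources always have this property. The means converge by the trace asymptotics of products and inverses of block Toeplitz matrices [11]. The variances are $O(1/T)$, because the covariance matrices and the presumed inverses have bounded operator norms.

Put $G^{(m)}=B^{(m)}A^{(m)}$ and $g_{kj}=(G^{(1)}_{kj},\dots,G^{(M)}_{kj})^{\rm T}$. Up to a constant, (2) converges to
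$$\mathcal L(G)=\sum_m\log|\det G^{(m)}|-\frac12\sum_{k,j}g_{kj}^{\rm T}\Phi_k(C_j)g_{kj}. \tag{3}$$

**Lemma 1 (Convergence of maximizers).** *For a PD quadratic form $q$, the maximizers of $\sum_m\log|\det G^{(m)}|-q(G)$ form a nonempty compact set. As $q'\to q$, the largest distance of a maximizer for $q'$ from this set tends to zero.*

*Proof.* The first term is at most $MK\log\|G\|$. Hence, for $q'$ near $q$, the points that are at least as good as $(I,\dots,I)$ lie in one compact set of invertible tuples. The criteria converge uniformly on that set. ∎

Thus the QMLE approaches the set of maximizers of (3) in probability.

We call $G$ *separating* if, for some permutation $\pi$, $g_{kj}=0$ whenever $j\ne\pi(k)$. At a given true model, the QMLE is *consistent* if every maximizer of (3) is separating, and it *fails* if none is. A presumed model is *universal* if the QMLE is consistent on a dense subset of $\mathcal C^K$. Some true models must be excluded, since Gaussian SCVs with equal spectra cannot be separated.

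We measure cross-talk under the most favorable labeling of each output:
$${\rm ISR}_k^{(m)}=\frac{\sum_jp_{kj}^{(m)}}{\max_jp_{kj}^{(m)}}-1,\qquad p_{kj}^{(m)}=\big(G_{kj}^{(m)}\big)^2\langle C_j^{mm},1\rangle .$$

Replacing $P_k$ by $DP_kD$, for a constant real invertible diagonal $D$, only rescales the $k$-th outputs. We use such *rescalings* freely. They preserve the following three notions.

1. The *coupling graph* $\Gamma_k$ joins datasets $m\ne n$ when $P_k^{mn}\not\equiv0$. It is connected exactly when the $k$-th presumed SCV cannot be split into two uncorrelated groups.
2. The presumed model is *identifiable* unless there are $k\ne\ell$ and a nonempty set $\mathcal I$ of datasets such that no edge of $\Gamma_k\cup\Gamma_\ell$ leaves $\mathcal I$, and the $\mathcal I\times\mathcal I$ blocks of $P_k$ and $P_\ell$ agree after rescaling. This is the condition of [3, Theorem 1], applied to the guess.
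3. The presumed model is a *flat pair* if $M=2$ and, for each $m$, the functions $P_1^{mm},\dots,P_K^{mm}$ are proportional.

A non-identifiable guess is never universal. After rescaling, (3) is then invariant under a common rotation of rows $k,\ell$ in the datasets of $\mathcal I$, so some maximizer is always non-separating.

### B. Properties of the Separating Roots

A separating $G$ is stationary for (3) exactly when each $d=g_{k\pi(k)}$ solves
$$d\circ(\Phi d)=\mathbf 1,\qquad \Phi=\Phi_k(C_{\pi(k)}). \tag{4}$$
These are the scale equations whose solvability was left open in [8]. They form a classical matrix scaling problem [12].

**Lemma 2 (Scale equations).** *For PD $\Phi$, equation (4) has exactly one solution in each open orthant, and this solution is analytic in $\Phi$.*

*Proof.* The solutions are the stationary points of $\sum_m\log|d_m|-\frac12d^{\rm T}\Phi d$. On each orthant this function has a negative definite Hessian, and tends to $-\infty$ at the boundary and at infinity. Analyticity follows from the implicit function theorem. ∎

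Let $d_k(C)$ be the positive solution for $\Phi_k(C)$, and set
$$D_k={\rm Diag}(d_k),\qquad L_k=D_k\Phi_k(C)D_k-I .$$
Since $L_k\mathbf 1=0$,
$$x^{\rm T}L_kx=\sum_{m<n}w_{mn}(x_m-x_n)^2,\qquad w_{mn}=-d_{k,m}d_{k,n}[\Phi_k(C)]_{mn}. \tag{5}$$
The root with $g_{k\pi(k)}=d_k(C_{\pi(k)})$ has the value
$$F(\pi)=\sum_k\mathbf 1^{\rm T}\log d_k(C_{\pi(k)})-KM/2. \tag{6}$$

## III. Global Analysis of the Quasi-Likelihood

### A. Two Universal Cases

For $M=1$, let $c_k(C)=\Phi_k(C)$. For a flat pair, let
$$c_k(C)=1-|\rho_k(C)|,\qquad \rho_k(C)=\frac{[\Phi_k(C)]_{12}}{\sqrt{[\Phi_k(C)]_{11}[\Phi_k(C)]_{22}}}.$$

**Theorem 1 (Separation under an arbitrary mismatch).** *Suppose that $M=1$ or that the presumed model is a flat pair. For every true model, each permutation minimizing $\sum_k\log c_k(C_{\pi(k)})$ supports a separating maximizer of (3). If this permutation is unique, every maximizer is separating. For an identifiable presumed model, uniqueness holds on an open dense subset of $\mathcal C^K$.*

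*Proof.* See Appendix A. ∎

### B. Mixing Two Separating Roots

Let $\tau$ be the transposition of $k$ and $\ell$. Define $\bar G$ by $g_{ii}=d_i(C_i)$ for $i\ne k,\ell$, by
$$g_{kk}=\frac{d_k(C_k)}{\sqrt2},\quad g_{k\ell}=\frac{d_k(C_\ell)}{\sqrt2},\quad g_{\ell k}=-\frac{d_\ell(C_k)}{\sqrt2},\quad g_{\ell\ell}=\frac{d_\ell(C_\ell)}{\sqrt2},$$
and by zeros elsewhere. Put
$$\alpha=d_k(C_k)\circ d_\ell(C_\ell),\qquad \beta=d_k(C_\ell)\circ d_\ell(C_k).$$
By (4), the quadratic term of (3) is the same at $\bar G$ as at a separating root. The $2\times2$ block of $\bar G^{(m)}$ has determinant $(\alpha_m+\beta_m)/2$. Therefore
$$\mathcal L(\bar G)=\frac{F({\rm id})+F(\tau)}2+\sum_m\log\frac{\alpha_m+\beta_m}{2\sqrt{\alpha_m\beta_m}}. \tag{7}$$

Identity (7) explains the difference between ICA and IVA. The two roots tie when $\prod_m\alpha_m=\prod_m\beta_m$. For one dataset this forces $\alpha=\beta$, and mixing gains nothing. For several datasets, any tie with $\alpha\ne\beta$ makes the mixture strictly better than both roots. It remains to produce such ties, between the *best* separating roots, for an arbitrary guess.

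### C. Derivatives of the Scale Vectors

Fix $C\in\mathcal C$. For $\Delta\in\mathcal V$, define
$$u_k(\Delta)=D_k\Phi_k(\Delta)d_k,\qquad a_k(\Delta)=\mathbf 1^{\rm T}u_k(\Delta).$$
Differentiating (4) shows that the derivative of $\log d_k$ in the direction $\Delta$ is
$$z_k(\Delta)=-(2I+L_k)^{-1}u_k(\Delta),\qquad\text{so that}\quad \mathbf 1^{\rm T}z_k=-a_k/2. \tag{8}$$

Call a pair $k\ne\ell$ *eligible* if $M\ge3$, or if $M=2$ and $P_k^{mm},P_\ell^{mm}$ are not proportional for some $m$.

**Lemma 3 (Rank of the scale ratio).** *Let the presumed model be identifiable and let $k\ne\ell$. At every $C$, the functionals $a_k$ and $a_\ell$ differ. If the pair is eligible, then $z_k-z_\ell:\mathcal V\to\mathbb R^M$ has rank at least two for all $C$ in an open dense subset of $\mathcal C$.*

**Lemma 4 (Choice of signs).** *After rescaling the $P_k$ by suitable sign matrices, there is a nonempty open set $\mathcal U\subset\mathcal C$ on which every $L_k$ is positive semidefinite, with kernel equal to the vectors that are constant on each component of $\Gamma_k$.*

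Both lemmas are proved in Appendix B.

### D. The Resulting Classification

**Theorem 2 (Failure of every other presumed model).** *Let $M\ge2$, and let the presumed model be identifiable and not a flat pair.*

*(a) The QMLE fails on a nonempty open set of true models.*

*(b) Suppose also that every $\Gamma_k$ is connected. Then there are outputs $k\ne\ell$ such that, for each $\delta>0$, on a nonempty open set of true models every maximizer of (3) satisfies*
$${\rm ISR}_k^{(m)}>1-\delta,\qquad{\rm ISR}_\ell^{(m)}>1-\delta,\qquad m=1,\dots,M.$$

*Proof.* See Appendix C. ∎

**Corollary (Universal presumed models).** *A presumed model is universal if and only if it is identifiable and either $M=1$ or it is a flat pair.*

Since the failure sets are open, they contain Gaussian moving-average models in which the source spectra within each dataset are pairwise non-proportional. In those models each dataset is identifiable on its own, so the failure is caused by the criterion.

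For a temporally white guess, the $P_k$ are constant and (3) depends only on the true zero-lag covariances. The failing sources may then be taken i.i.d. in time. Every white guess with $M=2$ is a flat pair, so an identifiable white guess is universal exactly when $M\le2$.

## IV. A Closed-Form Example

The proof of Theorem 2 uses true spectra that are close to one another. The following example shows that failure is not confined to that regime. Let $K=M=2$, $\sigma_k=(-1)^k$, $0\le p<1$, and
$$P_k=\Big(1+\frac{\sigma_k}2\cos\omega\Big)\begin{bmatrix}1&-p\\-p&1\end{bmatrix},\qquad C_j=\begin{bmatrix}1-\frac{\sigma_j}2\cos\omega&\frac13\\ \frac13&1+\frac{\sigma_j}2\cos\omega\end{bmatrix}.$$
The guess makes one SCV low-pass and the other high-pass. In truth, each SCV is low-pass in one dataset and high-pass in the other. All sources have unit power, and
$$\Phi_k(C_j)=\begin{bmatrix}1-\sigma_k\sigma_j/8&-p/3\\-p/3&1+\sigma_k\sigma_j/8\end{bmatrix}.$$

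These four matrices have the same smallest eigenvalue $\lambda$. Define $\vartheta\in[0,\pi/4)$ by $\tan2\vartheta=8p/3$. The corresponding eigenvector is $(\cos\vartheta,\sin\vartheta)$ for $k=j$, and $(\sin\vartheta,\cos\vartheta)$ for $k\ne j$.

By (1), $\mathcal L\le-2-2\log\lambda$. Equality holds exactly when both $\sqrt\lambda\,G^{(m)}$ are orthogonal and each $g_{kj}$ is a multiple $x_{kj}$ of its eigenvector. It is attained by
$$G^{(1)}=\frac1{\sqrt\lambda}\begin{bmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{bmatrix},\qquad G^{(2)}=\frac1{\sqrt\lambda}\begin{bmatrix}\sin\vartheta&\cos\vartheta\\-\cos\vartheta&\sin\vartheta\end{bmatrix}.$$
At any maximizer, equality of the row norms in the two datasets forces $x_{k1}^2=x_{k2}^2$. Hence all four outputs have
$${\rm ISR}=\tan^2\vartheta .$$
There is no cross-talk at $p=0$, whereas every $p>0$ leaves cross-talk as $T\to\infty$. For $p=1/2$ the limiting ISR is exactly $1/4$, or about $-6$ dB.

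For $p=1/2$, no separating root is a local maximum. By symmetry it suffices to consider $\pi={\rm id}$. Solving (4) gives
$$\big(G^{(2)}_{kk}\big)^{-2}=\tfrac98(1\pm\rho)>\tfrac78,\qquad \rho=\frac4{3\sqrt{63}}.$$
Set $G^{(2)}_{12}=x$ and $G^{(2)}_{21}=\pm x$, with the sign that increases $|\det G^{(2)}|$. Then $\mathcal L$ changes by
$$\Big(\big|G^{(2)}_{11}G^{(2)}_{22}\big|^{-1}-\tfrac78\Big)x^2+O(x^4),$$
which is positive for small $x\ne0$.

## V. Conclusion

The limiting Gaussian quasi-likelihood always has separating roots. For an identifiable guess, its maximizers are separating for generic true covariances precisely in the cases of ICA and flat pairs. With any other such guess, choosing the root of highest quasi-likelihood can give an inconsistent estimate. The local analysis of [8] concerns a separating root, so outside these two cases it needs to be accompanied either by an assumption on the quality of the guess or by a separate way of locating that root.

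## Appendix A: Proof of Theorem 1

Write $c_{kj}=c_k(C_j)>0$ and, for a single matrix $G$,
$$\mathcal L_c(G)=\log|\det G|-\tfrac12\sum_{k,j}c_{kj}G_{kj}^2 .$$
Let $\pi$ minimize $\sum_k\log c_{k\pi(k)}$. By duality for the assignment problem [13], there are positive $x_k,y_j$ with $c_{kj}\ge x_ky_j$, with equality when $j=\pi(k)$. If $\pi$ is unique, strict complementarity allows all the other inequalities to be strict.

Put $H_{kj}=\sqrt{x_ky_j}\,G_{kj}$. Then
$$\mathcal L_c(G)=\log|\det H|-\tfrac12\|H\|^2-\tfrac12\sum_{k,j}(c_{kj}-x_ky_j)G_{kj}^2-\tfrac12\sum_k\log c_{k\pi(k)}.$$
By (1), the maximum is attained when $H$ is a signed permutation matrix supported on $\pi$. If $\pi$ is unique, these are the only maximizers. This proves the first two claims for $M=1$.

For a flat pair, rescale so that $P_k^{mm}$ does not depend on $k$. Scaling the columns of each $G^{(m)}$ then gives every $\Phi_k(C_j)$ a unit diagonal and the off-diagonal entry $\rho_k(C_j)$. Since $x^2+y^2+2\rho xy\ge(1-|\rho|)(x^2+y^2)$,
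$$\mathcal L(G)\le\mathcal L_c(G^{(1)})+\mathcal L_c(G^{(2)}).$$
Take both matrices to be maximizers of $\mathcal L_c$ supported on $\pi$, with signs such that $\rho_k(C_j)G^{(1)}_{kj}G^{(2)}_{kj}\le0$. Equality then holds. Consequently, at every maximizer of $\mathcal L$ both matrices maximize $\mathcal L_c$, and the same two claims follow.

Finally, the set on which two given permutations tie is closed. Suppose that it has an interior point. Vary the spectrum of a source which the two permutations assign to different outputs $k,\ell$. This shows that $c_k=\kappa c_\ell$ on an open subset of $\mathcal C$, for a constant $\kappa$.

For $M=1$, linearity gives $P_k=\kappa P_\ell$. For a flat pair, fix the diagonal of $C$, so that $\rho_k,\rho_\ell$ are linear in $C^{12}$. On a smaller open set, $1-s_k\rho_k=\kappa(1-s_\ell\rho_\ell)$ with fixed signs $s_k,s_\ell$. This affine identity gives $\kappa=1$ and $P_k^{12}=\pm P_\ell^{12}$. Both conclusions contradict identifiability, so the finitely many tie sets are nowhere dense. ∎

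## Appendix B: Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Put $N=D_kP_kD_k-D_\ell P_\ell D_\ell\in\mathcal V$. Then
$$(a_k-a_\ell)(\Delta)=\sum_{m,n}\langle N^{mn},\Delta^{mn}\rangle .$$
Identifiability gives $N\not\equiv0$, which proves the first claim.

The map $Z=z_k-z_\ell$ is the derivative of $r=\log d_k-\log d_\ell$. It suffices to find one point $C^*$ where some $2\times2$ minor of $Z$ is nonzero. That minor is continuous on $\mathcal C$ and analytic along every segment ending at $C^*$, so it is nonzero on an open dense set.

If $\Gamma_k\cup\Gamma_\ell$ is disconnected, the scale equations split over its components. A direction supported on one component produces a value of $Z$ supported there. By the argument for the first claim, this value can be made nonzero for each component. Hence the rank is at least two.

Suppose now that $\Gamma_k\cup\Gamma_\ell$ is connected. At a diagonal $C$ we have $L_k=L_\ell=0$ and $d_{k,m}=\langle P_k^{mm},C^{mm}\rangle^{-1/2}$. By (8), perturbing the entry $C^{mm}$ by $h$, or the entry $C^{mn}$ by $h$ and $C^{nm}$ by $\bar h$, gives respectively
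$$Z=-\tfrac12\langle N^{mm},h\rangle e_m,\qquad Z=-\tfrac12\langle N^{mn},h\rangle(e_m+e_n). \tag{9}$$

*Case I: $P_k^{mm}$ and $P_\ell^{mm}$ are not proportional for some $m$.* Then $N^{mm}\not\equiv0$ at every diagonal $C$. Let $n$ be a neighbor of $m$. Varying $C^{mm}$ changes $d_{k,m}/d_{\ell,m}$ and leaves $d_{k,n},d_{\ell,n}$ fixed. Since $P_k^{mn}$ and $P_\ell^{mn}$ do not both vanish, $N^{mn}\not\equiv0$ for some diagonal $C$. By (9), the range of $Z$ there contains $e_m$ and $e_m+e_n$.

*Case II: they are proportional for every $m$.* Eligibility gives $M\ge3$. A positive rescaling only shifts $r$ by a constant, so assume $P_k^{mm}=P_\ell^{mm}$ for all $m$. Then $D_k=D_\ell$ at $C=I$. By identifiability, $P_k$ and $P_\ell$ differ on some edge. If they differ on two edges, (9) gives rank at least two.

Otherwise, use connectedness to label the datasets so that they differ only on $\{1,2\}$, and $P_k^{23}=P_\ell^{23}\not\equiv0$. For small $s,t$, let $C(s,t)$ have a unit diagonal and
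$$C^{12}=s(P_k^{12}-P_\ell^{12}),\qquad C^{23}=tP_k^{23},$$
with all other entries above the diagonal equal to zero. At $s=0$ we have $\Phi_k=\Phi_\ell$. Hence $r(0,t)=0$, and by (5),
$$L_k=L_\ell=w(t)(e_2-e_3)(e_2-e_3)^{\rm T},\qquad w(0)=0,\quad w'(0)\ne0 .$$
By (8), $r(s,t)=s\,v(t)+O(s^2)$, where
$$v(t)=-\kappa(t)(2I+L_k)^{-1}(e_1+e_2),\qquad\kappa(t)>0 .$$
Thus $v_1(0)=-\kappa(0)/2$ and $v_3(t)=-\kappa(0)w(t)/4+O(t^2)$. Since $r$ is analytic, the Jacobian determinant of $(r_1,r_3)$ at $(s,0)$ is $s\,v_1(0)v_3'(0)+O(s^2)$. This is nonzero for small $s\ne0$. ∎

### Proof of Lemma 4

Number the pairs $m<n$ by $b=1,2,\dots$. For each $b$, choose $h_b$ such that $\langle P_k^b,h_b\rangle\ne0$ whenever $b\in\Gamma_k$. This only requires avoiding finitely many hyperplanes. For small $\eta>0$, let $C\in\mathcal C$ have a unit diagonal and entries $C^b=\eta^bh_b$.

Construct a spanning forest of $\Gamma_k$ by scanning its edges in increasing order and keeping those that close no cycle. Rescale $P_k$ by signs so that $\langle P_k^b,h_b\rangle<0$ on this forest.

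As $\eta\to0$, $d_k$ has a positive limit. Therefore the weight $w_b$ in (5) has exact order $\eta^b$ on $\Gamma_k$, and is positive on the forest. The endpoints $m,n$ of any other edge $b$ are joined by a forest path whose edges have smaller indices. By Cauchy–Schwarz along that path, $|w_b|(x_m-x_n)^2$ is at most $O(\eta)$ times the forest part of (5).

For small $\eta$, the whole form is thus at least half its forest part. It is consequently PD on the orthogonal complement of the componentwise constant vectors. Those vectors lie in the kernel for every $C$, so the property persists in a neighborhood. ∎

## Appendix C: Proof of Theorem 2

### Construction of the true model

Apply the sign changes of Lemma 4. By Lemma 3, we can choose $C\in\mathcal U$ at which $z_k-z_\ell$ has rank at least two for every eligible pair. Choose $\Delta_0$ for which the numbers $a_i(\Delta_0)$ are distinct, and relabel the outputs so that these numbers increase with $i$.

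Some adjacent pair $k$, $\ell=k+1$ is eligible. For $M\ge3$ this is automatic. For $M=2$, the model would otherwise be a flat pair. By the rank condition, there is $\Delta\in\mathcal V$ with
$$\zeta:=z_k(\Delta)-z_\ell(\Delta)\ne0,\qquad\mathbf 1^{\rm T}\zeta=0. \tag{10}$$
By (8), $a_k(\Delta)=a_\ell(\Delta)$.

Choose $t_1,\dots,t_K$ strictly decreasing, except that $t_k=t_\ell=0$. Put
$$\Delta_k=\Delta,\qquad\Delta_\ell=-\Delta,\qquad\Delta_j=t_j\Delta_0\quad(j\ne k,\ell),$$
and consider the assignment cost
$$\sum_ia_i(\Delta_{\pi(i)}). \tag{11}$$
If $\Delta$ were zero, the rearrangement inequality would give exactly two minimizers, the identity and $\tau=(k\ \ell)$. Shrink $\Delta$ so that all other permutations remain strictly worse. These two still tie, because $a_k(\Delta)=a_\ell(\Delta)$.

The true model is $C_j=C+\epsilon\Delta_j$, with $\epsilon>0$ small enough that all $C_j\in\mathcal U$.

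### Proof of (a)

At any point of $\mathcal U$, substituting $g=D_ix$ gives
$$\sum_m\log|g_m|-\tfrac12g^{\rm T}\Phi_ig=\mathbf 1^{\rm T}\log d_i+\sum_m\big(\log|x_m|-\tfrac12x_m^2\big)-\tfrac12x^{\rm T}L_ix .$$
This is maximal at $x=\mathbf 1$. Hence $F(\pi)$ is the largest value of $\mathcal L$ among all separating points with permutation $\pi$, whatever their signs.

By (6) and (8), $F(\pi)$ equals a constant, minus $\epsilon/2$ times (11), plus $O(\epsilon^2)$. For small $\epsilon$, the best separating value is therefore $\max\{F({\rm id}),F(\tau)\}$.

With $\alpha,\beta$ as in (7) and $r=\log d_k-\log d_\ell$,
$$\log\alpha-\log\beta=r(C+\epsilon\Delta)-r(C-\epsilon\Delta)=2\epsilon\zeta+O(\epsilon^3).$$
Summing the entries and using (10) gives $F({\rm id})-F(\tau)=O(\epsilon^3)$. The $m$-th summand in (7) equals $\log\cosh(\epsilon\zeta_m+O(\epsilon^3))$, so
$$\mathcal L(\bar G)=\max_\pi F(\pi)+\tfrac12\epsilon^2\|\zeta\|^2+O(\epsilon^3).$$
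For small $\epsilon$, no separating point is a maximizer. The separating points form a closed set, so Lemma 1 extends this conclusion to a neighborhood of the true model.

### Proof of (b)

We locate all the maximizers by a second-order reduction of Lyapunov–Schmidt type. Rescale so that $d_i(C)=\mathbf 1$ for all $i$. This leaves $L_i,u_i,a_i,z_i$ unchanged, and (3) becomes
$$\mathcal L=\sum_m\Big(\log|\det G^{(m)}|-\tfrac12\|G^{(m)}\|^2\Big)-\tfrac12\sum_{i,j}g_{ij}^{\rm T}\big(L_i+\epsilon\Phi_i(\Delta_j)\big)g_{ij}.$$
Connectedness gives $\ker L_i=\mathbb R\mathbf 1$. By (1), the maximizers at $\epsilon=0$ are exactly the tuples $(R,\dots,R)$ with $R$ orthogonal. By Lemma 1, the maximizers for small $\epsilon$ lie near this set.

The polar decomposition of $\frac1M\sum_mG^{(m)}$ represents every nearby tuple as $G^{(m)}=(I+Y^{(m)})R$, with $Y$ small and belonging to
$$\mathcal Y=\Big\{Y:\ \sum_mY^{(m)}\text{ is symmetric}\Big\}.$$
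Write $y_{ij}=(Y^{(1)}_{ij},\dots,Y^{(M)}_{ij})^{\rm T}$. Taylor expansion gives, uniformly in $R$,
$$\mathcal L=-\tfrac{KM}2-\epsilon W(R)-\epsilon f_R(Y)-\tfrac12\mathcal H(Y)+O\big(\|Y\|^3+\epsilon\|Y\|^2\big), \tag{12}$$
where
$$W(R)=\tfrac12\sum_{i,j}a_i(\Delta_j)R_{ij}^2,\qquad f_R(Y)=\sum_{i,i',j}R_{ij}R_{i'j}\,u_i(\Delta_j)^{\rm T}y_{ii'},$$
$$\mathcal H(Y)=\sum_iy_{ii}^{\rm T}(2I+L_i)y_{ii}+\sum_{i<j}\Big(\|y_{ij}+y_{ji}\|^2+y_{ij}^{\rm T}L_iy_{ij}+y_{ji}^{\rm T}L_jy_{ji}\Big).$$
The kernel of $\mathcal H$ consists of the tuples of equal skew-symmetric matrices, and is complementary to $\mathcal Y$. Thus $\mathcal H$ is PD on $\mathcal Y$, and
$$V(R)=\max_{Y\in\mathcal Y}\big[-f_R(Y)-\tfrac12\mathcal H(Y)\big]$$
is finite and continuous.

Let $(R_\epsilon,Y_\epsilon)$ be any maximizer. Comparing it with $(R_\epsilon,0)$ in (12) gives $Y_\epsilon=O(\epsilon)$. Next, let $R$ minimize $W$, and compare with $(R,\epsilon Y)$, where $Y$ attains $V(R)$. This yields
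$$0\le W(R_\epsilon)-W(R)\le\epsilon\big(V(R_\epsilon)-V(R)\big)+O(\epsilon^2).$$
Hence every limit point of $R_\epsilon$ minimizes $W$, and maximizes $V$ among the minimizers of $W$.

The matrix $R\circ R$ is doubly stochastic, and is therefore a convex combination of permutation matrices by Birkhoff's theorem. Only the identity and $\tau$ minimize (11). The minimizers of $W$ thus consist of an arbitrary orthogonal block on $\{k,\ell\}$ and signs on the rest of the diagonal.

For such an $R$, choose $\theta$ with $(R_{kk},R_{\ell k})=(\cos\theta,\sin\theta)$, and abbreviate $u_k=u_k(\Delta)$, $u_\ell=u_\ell(\Delta)$. Then
$$f_R(Y)=\cos2\theta\,\big(u_k^{\rm T}y_{kk}-u_\ell^{\rm T}y_{\ell\ell}\big)+\sin2\theta\,\big(u_k^{\rm T}y_{k\ell}+u_\ell^{\rm T}y_{\ell k}\big)+\sum_{i\ne k,\ell}u_i(\Delta_i)^{\rm T}y_{ii}.$$
This vanishes on $\ker\mathcal H$, since $a_k(\Delta)=a_\ell(\Delta)$. We may therefore drop the constraint $Y\in\mathcal Y$ and maximize block by block:
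$$V(R)={\rm const}+\mu\cos^22\theta+\nu\sin^22\theta,$$
where
$$\mu=\tfrac12u_k^{\rm T}(2I+L_k)^{-1}u_k+\tfrac12u_\ell^{\rm T}(2I+L_\ell)^{-1}u_\ell,$$
$$\nu=\max_{x,y}\Big[-u_k^{\rm T}x-u_\ell^{\rm T}y-\tfrac12\big(\|x+y\|^2+x^{\rm T}L_kx+y^{\rm T}L_\ell y\big)\Big].$$
Substitute $x=z_k(\Delta)$ and $y=z_\ell(\Delta)$, and use $\|x+y\|^2=2\|x\|^2+2\|y\|^2-\|x-y\|^2$. By (8) and (10),
$$\nu\ge\mu+\tfrac12\|\zeta\|^2>\mu .$$

Every limit point therefore has $\sin^22\theta=1$, so all four entries of its $\{k,\ell\}$ block have modulus $1/\sqrt2$. Within each dataset, the source powers have a common limit as $\epsilon\to0$. It follows that ${\rm ISR}_k^{(m)}$ and ${\rm ISR}_\ell^{(m)}$ tend to $1$ for every $m$, uniformly over the maximizers.

Fix $\epsilon$ so small that these ratios exceed $1-\delta$. By Lemma 1 and continuity of the ISR, the inequalities persist on a neighborhood of this true model. ∎
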